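# Estimating the memory of regression errors from the scatterplot alone

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kernel estimators in random design regression depend on the data only through the scatterplot, that is, the unordered set of observations. We ask whether this set still contains the serial dependence of the errors. We consider i.i.d. predictors, unknown Lipschitz mean and scale functions, and linear errors whose innovation density has a Pareto-type tail of index $\nu>4$. We show that the long memory parameter can then be estimated consistently from the scatterplot. Under separation and non-resonance conditions on the moving average coefficients, we estimate the first coefficient at the rate $n^{-3/(2\nu+2)}$, however long the memory. For FARIMA$(0,d,0)$ errors this gives the same rate for $d$, for almost every $d\in(0,1/2)$. A lower bound, obtained from autoregressions with a common marginal law, shows that the rate is minimax over our class up to a logarithmic factor.

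**AMS subject classifications:** Primary 62M10; secondary 62G08, 62G32, 62C20.

**Keywords and phrases:** long memory, random design, unordered sample, heavy tails, minimax rate.

## 1. Introduction: Long memory regression without the time index

Let the observations follow the model

$$Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad \varepsilon_i=\sum_{k=0}^\infty c_k\eta_{i-k},\qquad i=1,\dots,n, \tag{1.1}$$

with centered i.i.d. innovations $\eta_i$ and $c_0=1$. The errors are long range dependent (LRD) if $c_k\sim C_0k^{-(1+\alpha)/2}$ for some $\alpha\in(0,1)$ and $C_0>0$.

Kulik and Wichelhaus [10] studied kernel estimators of $\sigma^2$ and of the error density in this model. The limit laws depend on how the bandwidth compares with a power of $n$ determined by $\alpha$. They proposed to recognize the regime from the cross-validation curve, found that this works poorly, and used an estimator of $\alpha$ based on the time-ordered residuals instead.

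Their kernel estimators and the cross-validation curve are symmetric functions of the pairs $(X_i,Y_i)$. They see only the *scatterplot* $\{(X_i,Y_i):i\le n\}$. This leads to our question: **can the memory be estimated from the scatterplot at all, and how accurately?** The usual tools are unavailable, since no autocovariance or periodogram can be formed. The marginal law is not enough either: different filters can produce the same one.

Earlier results on unordered data mostly point in the negative direction. For Markov chains on a compact space, with a Hölder transition density that is uniformly within less than one of the constant $1$, de Bernardini, Gallesco and Popov [2] showed that the unordered sample cannot be consistently distinguished from an i.i.d. one. Han and Niles-Weed [7] and Liang and Han [12] proved bounds of this kind for shuffled independent observations. In the broken sample problem of DeGroot and Goel [4], the pairing of i.i.d. pairs is lost. Bai and Hsing [1] showed that consistent discrimination is then impossible under a square integrability condition and a spectral gap. Algorithms for learning linear dynamics from unordered data were proposed in [8]. We know of no consistent estimator of $\alpha$, and no optimal rate for a serial dependence parameter, based on an unordered sample with unknown innovation law. For estimation of $\alpha$ from ordered residuals, see [6].

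The answer is positive when the errors have spikes, as the electricity prices in [10] do. We start from a fact due to Davis and Resnick [3] (see also [9]): one large innovation $\eta_j$ produces values close to $c_0\eta_j,c_1\eta_j,\dots$. We show that the values produced by the largest innovation can be recognized without their time labels. This gives a consistent estimator of $\alpha$, and an estimator of $c_1$ with rate $n^{-1/\nu}$, where $\nu$ is the tail index (Theorem 3.1).

The largest observations are not the most informative ones, however. Put

$$L=L_n=n^{1/(\nu+1)}. \tag{1.2}$$

About $L$ errors have size of order $L$, and their spacings are of order one. Each has a successor near $c_1$ times its value, which measures $c_1$ with an error of order $1/L$. Individual successors can no longer be identified reliably, but a sum over all pairs still attains the accuracy $L^{-3/2}=n^{-3/(2\nu+2)}$ (Theorem 3.3). Below the level $L$ there are many more points, but they hide one another. We prove that they cannot improve the minimax rate by more than a logarithmic factor (Theorem 3.6).

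Section 2 lists the assumptions, Section 3 states the results, and Section 4 and the appendices contain the proofs.

## 2. Preliminaries

Fix $\nu>4$, $\beta\in(1/2,1)$ and $B>1$. Note that $\nu\beta>2$. None of our estimators uses these constants.

### 2.1. Predictors, errors and innovations

- **(P)** The $X_i$ are i.i.d. on $[0,1]$, independent of the errors, with a density between $1/B$ and $B$. The functions $m$ and $\sigma$ are $B$-Lipschitz, and $1/B\le\sigma\le B$.
- **(E)** The errors are given by (1.1), with $\mathrm E\varepsilon_1^2=1$ and $|c_k|\le B(1+k)^{-\beta}$.
- **(T)** The innovations have a density $f_\eta$. For some $a_+\in[1/B,B]$ and $a_-\in[0,B]$,
$$|f_\eta(\pm x)-a_\pm x^{-\nu-1}|\le Bx^{-\nu-2},\qquad x\ge1 .$$

For example, (T) holds for scaled Student innovations. The restriction $\nu>4$ is the fourth moment assumption of [10].

### 2.2. Assumptions on the coefficients

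Write $\theta=c_1$. The next two conditions are needed only for rates.

- **(C1)** $\sup_{k\ge2}|c_k|+1/B\le|\theta|\le1-1/B$, and the nonzero $c_k$ are pairwise distinct.
- **(C2)** With $\Delta_{kl}=|c_l/c_k-\theta|$ for $c_k\neq0$,
$$\sum_{k,l}|c_k|^\nu\,1\{0<\Delta_{kl}\le x\}\le B\sqrt x,\qquad 0<x\le 1/B .$$

A pair with $\Delta_{kl}=0$ is called *resonant*. Condition (C2) allows such pairs and limits only the near misses. Let $\mathcal M=\mathcal M(\nu,\beta,B)$ be the class of models satisfying all five conditions.

### 2.3. Residuals

Divide $[0,1]$ into $\lceil n^{1/3}\rceil$ equal bins. On each bin let $\hat m$ be the average of the $Y_i$, and $\hat\sigma$ the average of the $|Y_i-\hat m(X_i)|$. Let $\hat\varepsilon_i$ be the numbers $(Y_i-\hat m(X_i))/\hat\sigma(X_i)$, divided by their root mean square. Arrange them as $y_1,\dots,y_n$ with

$$|y_1|\ge|y_2|\ge\dots\ge|y_n| .$$

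These values are functions of the scatterplot. Any estimator below is set to zero where it is undefined.

## 3. Results and discussion

### 3.1. Consistent estimation of the memory parameter

Let $M=\lceil\log n\rceil$ and $\tau=\exp(-\sqrt{\log n})$. Call an index $b\le M$ *confirmed* if, for at least $M^{3/4}$ indices $a\le M$, there is $a'\le M^2$ such that

$$\left|\frac{y_{a'}/y_a}{y_b/y_1}-1\right|\le\tau . \tag{3.1}$$

Let $\hat N$ be the number of confirmed indices, and $\hat b$ the smallest confirmed index greater than $1$. Define

$$\hat\alpha=\frac{2\log|y_1/y_M|}{\log\hat N}-1,\qquad \tilde\theta=\frac{y_{\hat b}}{y_1}.$$

**Theorem 3.1.** *Assume* (P), (E) *and* (T).

- *If $c_k\sim C_0k^{-(1+\alpha)/2}$ with $\alpha\in(0,1)$ and $C_0>0$, then $\hat\alpha\to\alpha$ in probability.*
- *If* (C1) *holds, then $\tilde\theta-\theta=O_P(n^{-1/\nu})$.*

**Remark 3.2.** The largest errors form approximately the product set $\{c_k\}\cdot\{\eta_j\}$. Ratios of innovations therefore repeat, just as ratios of coefficients do. The threshold $M^{3/4}$ separates the two kinds by how often they repeat.

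### 3.2. Estimation from intermediate order statistics

Let $K\ge0$ be a smooth nonzero function supported in $[1,2]$. Let $\psi$ be smooth, odd and compactly supported, with $|\psi'|\le1$ and $\psi'=1$ on $[-10,10]$. Put

$$\hat L=\max\{a:|y_a|\ge a\},\qquad x_a=\frac{y_a}{\hat L},\qquad \bar x=\frac{\sum_a x_aK(x_a)}{\sum_aK(x_a)},$$

$$H(\vartheta)=\sum_{a,b=1}^n(x_a-\bar x)K(x_a)\,\psi(y_b-\vartheta y_a).$$

Define $\hat\theta$ as the zero of $H$ nearest to $\tilde\theta$.

**Theorem 3.3.** *We have*

$$\lim_{t\to\infty}\limsup_{n\to\infty}\ \sup_{\mathcal M}\ P\left(|\hat\theta-\theta|>t\,n^{-3/(2\nu+2)}\right)=0 .$$

For FARIMA$(0,d,0)$ errors, $c_k=\prod_{j=0}^{k-1}(j+d)/(j+1)$. Thus $\theta=d$ and $\alpha=1-2d$.

**Corollary 3.4.** *Assume* (P) *and* (T), *and let the errors be FARIMA$(0,d,0)$ with unit variance. For every $d\in(0,1/2)$ we have $\tilde\theta-d=O_P(n^{-1/\nu})$. For Lebesgue almost every $d\in(0,1/2)$,*

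$$\hat\theta-d=O_P\big(n^{-3/(2\nu+2)}\big).$$

**Remark 3.5.** The exponent does not involve $\alpha$, although $\hat m$ and $\hat\sigma$ converge arbitrarily slowly when $\alpha$ is small. One reason is the degeneracy observed in [10, Remark 3.7]: the LRD part of their error amounts to one shift and one change of scale, common to all residuals. The other is that the sizes of the spikes are independent of the long memory background on which they sit.

### 3.3. A lower bound

**Theorem 3.6.** *If $B$ is large enough, depending on $\nu$ and $\beta$, there is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\mathcal M}\ P\left(|T_n-\theta|\ge c\,\frac{n^{-3/(2\nu+2)}}{(\log n)^{8}}\right)\ge\frac14 .$$

*The infimum is over all estimators based on the scatterplot. The bound holds already for $m=0$, $\sigma=1$ and a known one-parameter family of AR(1) errors.*

**Remark 3.7.** From ordered errors, $\theta$ can be estimated at the rate $n^{-1/2}$ in the AR(1) model, and also in the FARIMA model [5]. In the AR(1) family of Theorem 3.6, losing the order thus changes the optimal exponent from $1/2$ to $3/(2\nu+2)$. We do not prove a lower bound within the FARIMA family. We also leave open whether (C2) and the logarithmic factor can be removed.

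## 4. Technical details

The letters $C$ and $c$ denote positive constants that may change from line to line. In Sections 4.1–4.4 the model may vary with $n$, subject to the stated assumptions with fixed $\nu,\beta,B$. This gives the uniformity in Theorem 3.3. (The consistency of $\hat\alpha$ is for a fixed model.) We write w.h.p. for "with probability tending to one".

We often use $nL^{-\nu}=L$, the bound $P(|\eta_1|>x)\le Cx^{-\nu}$, and

$$\sum_k(1+k)|c_k|^\nu+\sum_k|c_k|^{\nu-1/\beta}\le C. \tag{4.1}$$

### 4.1. Residuals and large errors

**Lemma 4.1.** *Assume* (P), (E), (T). *There are random $s_n\to1$ and $\mu_n\to0$, in probability, such that uniformly in $i\le n$*

$$\hat\varepsilon_i=s_n\varepsilon_i+\mu_n+o_P(L^{-3/2})(1+|\varepsilon_i|).$$

*Proof.* Put $\delta_n=n^{-1/3}\log n$, which is $o(L^{-3/2})$ since $\nu>4$. The errors have bounded fourth moments. Also $\bar\varepsilon=n^{-1}\sum\varepsilon_i\to0$ and $n^{-1}\sum\varepsilon_i^2\to1$ in $L^2$.

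Let $v_i$ be any of $1$, $\varepsilon_i$, $|\varepsilon_i|$, $|\varepsilon_i-\bar\varepsilon|$. Then $\sum v_i^2=O_P(n)$ and $\max|v_i|=O_P(n^{1/4})$. Bernstein's inequality, conditionally on the errors, gives

$$\max_{\text{bins }I}\Big|\sum_iv_i\big(1_I(X_i)-P(X_1\in I)\big)\Big|=O_P(n^{1/3}\log n).$$

Hence all bin averages of $v_i$ are within $O_P(\delta_n)$ of the overall average. Let $x_I$ be the midpoint of $I$, and $\bar v=n^{-1}\sum|\varepsilon_i-\bar\varepsilon|$. By the Lipschitz conditions, uniformly in $I$ and $X_i\in I$,

$$Y_i-\hat m(X_i)=\sigma(x_I)(\varepsilon_i-\bar\varepsilon)+O_P(\delta_n)(1+|\varepsilon_i|),\qquad \hat\sigma(X_i)=\sigma(x_I)\bar v+O_P(\delta_n).$$

Hölder's inequality and the bounds on the second and fourth sample moments give $1/\bar v=O_P(1)$. Dividing and normalizing completes the proof. □

Fix $\kappa>0$ and put

$$\mathcal T=\Big\{j\in\mathbb Z:|\eta_j|>\frac{\kappa L}{\nu B}\Big\},\qquad \mathcal R=\Big\{(j,k):1\le j\le n,\ k\ge0,\ |c_k\eta_j|>\frac{\kappa L}{\nu}\Big\}.$$

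Then $p=P(1\in\mathcal T)\asymp L^{-\nu}$ and $\mathrm E|\mathcal R|\le CL$. We generate the innovations from three independent objects: the Bernoulli set $\mathcal T$, and i.i.d. sequences $(U_j)$ and $(\eta'_j)$ with the appropriate conditional laws. We set $\eta_j=LU_j$ on $\mathcal T$ and $\eta_j=\eta_j'$ off $\mathcal T$. The set $\mathcal R$ is determined by $(\mathcal T,U)$. With $c_k=0$ for $k<0$, define

$$R_{jk}=\sum_{j'\ne j}c_{j+k-j'}(\eta'_{j'}-\mathrm E\eta'_1).$$

The array $R$ is independent of $(\mathcal T,U)$, and $\mathrm ER_{jk}^2\le1/(1-p)\le2$ for large $n$.

**Lemma 4.2.** *Assume* (E), (T). *W.h.p. the map $(j,k)\mapsto j+k$ is an injection of $\mathcal R$ into $\{1,\dots,n\}$, whose range contains every $i\le n$ with $|\varepsilon_i|>\kappa L$. Moreover,*

$$\max_{\mathcal R}|\varepsilon_{j+k}-c_k\eta_j-R_{jk}|=o_P(L^{-1/2}),\qquad \max_{\mathcal R}|R_{jk}|=O_P(L^{1/2}).$$

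*Proof.* Call a term $c_k\eta_j$ large if its modulus exceeds $\kappa L/\nu$. For independent centered $V_k$ with total variance one, the Fuk–Nagaev inequality [13] states that

$$P\Big(\Big|\sum_kV_k\Big|>x,\ \max_k|V_k|\le y\Big)\le2\Big(\frac{e}{xy}\Big)^{x/y}.$$

So the probability that $|\varepsilon_i|>\kappa L$ without a large term is $O(L^{-2\nu})$. The probability that $\varepsilon_i$ has two large terms is also $O(L^{-2\nu})$, and $nL^{-2\nu}\to0$. By (4.1), the expected number of large terms with exactly one of $j$, $j+k$ in $[1,n]$ is $O(L^{-\nu})$. This proves the first claim.

The variables $\zeta_j=\eta_j-\eta_j'+\mathrm E\eta_1'$ are i.i.d. and centered, with variance $O(L^{2-\nu})$. We have

$$\varepsilon_{j+k}-c_k\eta_j-R_{jk}=\sum_{j'\ne j}c_{j+k-j'}\zeta_{j'},$$

which is independent of $\eta_j$. The sum of its squares over $\mathcal R$ therefore has mean $O(L^{3-\nu})=o(L^{-1})$. Similarly $\mathrm E\sum_{\mathcal R}R_{jk}^2\le CL$. □

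### 4.2. Proof of Theorem 3.1

Take $\kappa=1$. By Lemmas 4.1 and 4.2, uniformly over $\mathcal R$,

$$\hat\varepsilon_{j+k}=s_nc_k\eta_j\big(1+O_P(L^{-1/2})\big). \tag{4.2}$$

We call $j$ the *source* and $k$ the *lag* of this residual.

The expected number of pairs with $1\le j\le n$ and $|c_k\eta_j|>x$ is at most $Cnx^{-\nu}$, and $c_0=1$. Hence, for deterministic $a\le M^2$, both $|y_a|$ and the $a$-th largest of $|\eta_1|,\dots,|\eta_n|$ are of exact order $(n/a)^{1/\nu}$ in probability. As $2/(\nu\beta)<1$, w.h.p. all of $y_1,\dots,y_{M^2}$ have lags at most $M$ and sources in

$$\mathcal J=\{1\le j\le n:|\eta_j|>n^{1/\nu}/M\}.$$

We have $|\mathcal J|=O_P(M^\nu)$. Given $\mathcal J$, the variables $\log|\eta_j|$, $j\in\mathcal J$, are independent with bounded densities. Since $M^{4\nu+4}\sqrt\tau\to0$, a union bound shows that w.h.p.

$$\left|\log\left|\frac{c_{k_1}\eta_{j_1}\,c_{k_2}\eta_{j_2}}{c_{k_3}\eta_{j_3}\,c_{k_4}\eta_{j_4}}\right|\right|>\sqrt\tau \tag{4.3}$$

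for all sources in $\mathcal J$ and all lags at most $M$ with nonzero coefficients, unless $\{j_1,j_2\}=\{j_3,j_4\}$ as multisets. In particular, the source of $y_1$ is w.h.p. the index $*$ of the largest $|\eta_j|$. Let $k_0$ be the lag of $y_1$. By (4.2), $|c_{k_0}|\ge1/2$ w.h.p.

We claim that w.h.p. the confirmed indices are exactly the $b\le M$ with source $*$.

Suppose $y_b$ has source $*$ and lag $k$. Then $|c_k|$ is at least of order $M^{-1/\nu}$ in probability, uniformly in $b\le M$. For each of the $\lceil M^{3/4}\rceil$ innovations of largest modulus, the residual of lag $k_0$ is at least of order $(n/M^{3/4})^{1/\nu}$, and that of lag $k$ is at least of order $(n/M^{7/4})^{1/\nu}$. Their ranks are therefore at most $M$ and $M^2$, respectively. By (4.2) they satisfy (3.1), so $b$ is confirmed.

Suppose $y_b$ has another source. Then (3.1), (4.2) and (4.3) force $y_a$ to have source $*$. Only $O_P(M^{1/(\nu\beta)})=o_P(M^{3/4})$ indices $a\le M$ have this source. So $b$ is not confirmed, and the claim follows.

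Consequently $\hat N$ lies between the values of $\#\{k:|c_k|\ge t|c_{k_0}y_M/y_1|\}$ at $t=2$ and $t=1/2$. In the LRD case both are of order $|y_1/y_M|^{2/(1+\alpha)}$. Since $|y_1/y_M|\to\infty$ in probability, $\hat\alpha\to\alpha$.

Under (C1), w.h.p. $y_1$ and $y_{\hat b}$ have source $*$ and lags $0$ and $1$. As $R$ is independent of $(\mathcal T,U)$, both $R_{*0}$ and $R_{*1}$ are $O_P(1)$. Lemmas 4.1 and 4.2 give $\tilde\theta-\theta=O_P(n^{-1/\nu}+L^{-3/2})=O_P(n^{-1/\nu})$. □

### 4.3. Sums over pairs

Fix compact intervals $I_1\subset(0,\infty)$ and $I_2\subset\mathbb R$. For functions $u$ and $v$ supported in $I_1$ and $I_2$, put

$$Q(u,v)=\sum_{i,i'=1}^nu(\varepsilon_i/L)\,v(\varepsilon_{i'}-\theta\varepsilon_i),\qquad \langle u\rangle=\int u(x)x^{-\nu-1}dx .$$

Choose $\kappa<\min I_1/(8B)$, and let $\mathcal T_n=\mathcal T\cap[1,n]$. Put $t_k=a_\pm|c_k|^\nu$, according to the sign of $c_k$. Define a random measure $G$ by

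$$G(v)=\frac{L^{-\nu}}{p}\sum_{j\in\mathcal T_n}\ \sum_{(k,l)\text{ resonant}}t_k\,v(R_{jl}-\theta R_{jk}).$$

By (C1), each $k$ has at most one resonant partner $l$. So $G$ has mass $O_P(L)$.

**Lemma 4.3.** *For models in $\mathcal M$ the following hold.*

*(a) The number of pairs $(i,i')$ with $\varepsilon_i/L\in I_1$ and $\varepsilon_{i'}-\theta\varepsilon_i\in I_2$ is $O_P(L)$.*

*(b) Uniformly over $u,v$ in bounded subsets of $C^3$ with $\int v=0$,*

$$Q(u,v)=\langle u\rangle G(v)+O_P(\sqrt L),\qquad \sum_iu(\varepsilon_i/L)=\langle u\rangle L\sum_kt_k+O_P(\sqrt L).$$

*(c) W.h.p. $G(\psi')\ge L/(2B)$.*

*Proof.* For $j\in\mathcal T_n$ and $k\ge0$ put

$$\tilde R_{jk}=R_{jk}1\{|R_{jk}|\le L^{3/4}\},\qquad P_{jk}=c_kLU_j+\tilde R_{jk}.$$

We first treat the sums with the errors replaced by the points $P_{jk}$, and with $|u|,|v|\le1$. Then $Q$ becomes $\sum_{j,j'}\phi_{jj'}$, where

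$$\phi_{jj'}=\sum_{k,l}u(P_{jk}/L)\,v(P_{j'l}-\theta P_{jk}).$$

Condition on $(\mathcal T,R)$, and assume $|\mathcal T_n|\le CL$, which holds w.h.p. The $U_j$ remain independent. By (T), the density of $P_{jk}$ at a point $y$ with $\kappa L\le|y|\le CL$ equals

$$p^{-1}|c_k|^\nu\Big(a_\pm|y-\tilde R_{jk}|^{-\nu-1}+O(L^{-\nu-2})\Big), \tag{4.4}$$

with the sign of $c_ky$. It is at most $C|c_k|^\nu/L$. Its oscillation on an interval of bounded length is at most $C|c_k|^\nu/L^2$.

Let $Z_j=\#\{k:|P_{jk}|\ge\kappa L\}$. Then $Z_j\le C|U_j|^{1/\beta}$, and so $\mathrm EZ_j^2\le C$.

*Different sources.* Let $j\ne j'$. The density bounds give

$$\mathrm E\big[|\phi_{jj'}|\,\big|\,U_j\big]\le \frac{CZ_j}{L},\qquad \mathrm E\big[|\phi_{jj'}|\,\big|\,U_{j'}\big]\le \frac{CZ_{j'}}{L}.$$

If $\int v=0$, the oscillation bound gives $|\mathrm E\phi_{jj'}|\le CL^{-2}$. Further, $|\phi_{jj'}|\le Z_jZ_{j'}$, and $Z_{j'}\le C|c_l|^{-1/\beta}$ whenever $|P_{j'l}|\le CL$. Therefore

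$$\mathrm E\phi_{jj'}^2\le\mathrm E\big[Z_jZ_{j'}|\phi_{jj'}|\big]\le \frac CL\,\mathrm EZ_j^2\sum_l|c_l|^{\nu-1/\beta}\le\frac CL .$$

Two terms sharing exactly one index have covariance $O(L^{-2})$. So $\sum_{j\ne j'}\phi_{jj'}$ has variance $O(L^2/L+L^3/L^2)=O(L)$. Its mean is $O(L)$ in general, and $O(1)$ if $\int v=0$.

*Same source, non-resonant lags.* A nonzero term requires $P_{jk}/L\in I_1$, which has conditional probability at most $C|c_k|^\nu$. It also requires $|\tilde R_{jk}|+|\tilde R_{jl}|\ge cL\Delta_{kl}-C$, and hence $\Delta_{kl}\le CL^{-1/4}$. Average over $R$ and use Chebyshev's inequality. The expected number of such terms is at most

$$CL\sum_{0<\Delta_{kl}\le1/B}|c_k|^\nu\min\{1,(L\Delta_{kl})^{-2}\}\le C\sqrt L,$$

by (C2) and a dyadic decomposition.

*Same source, resonant lags.* Here $P_{jl}-\theta P_{jk}=\tilde R_{jl}-\theta\tilde R_{jk}$ does not depend on $U_j$. Source $j$ contributes at most $Z_j$ terms, so their total has conditional variance $O(L)$. By (4.4),

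$$\mathrm E\big[u(P_{jk}/L)\,\big|\,\mathcal T,R\big]=\frac{L^{-\nu}}pt_k\langle u\rangle+O\Big(|c_k|^\nu\,\frac{1+|\tilde R_{jk}|}{L}\Big). \tag{4.5}$$

Since $P(\tilde R_{jk}\ne R_{jk})\le2L^{-3/2}$, the conditional mean of the total differs from $\langle u\rangle G(v)$ by $O(1)$ in $L^1$. The single sum in (b) is handled by (4.5) in the same way, using $\mathrm E\big||\mathcal T_n|L^{-\nu}/p-L\big|\le C\sqrt L$.

*Return to the errors.* Taking indicators for $u,v$ proves (a) for the points $P_{jk}$, with a bound $CL$ on the mean. By Lemma 4.2, w.h.p. the errors and the points $P_{jk}$ that can enter the sums are matched one to one, within distance $L^{-1/2}$. Using slightly larger intervals, we obtain (a). We also obtain events of probability tending to one, not depending on $u,v$, on which the two remainders in (b) have $L^1$ norms at most $C\sqrt L\|u\|_{C^1}\|v\|_{C^1}$ and $C\sqrt L\|u\|_{C^1}$.

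For uniformity, write $v=V'$ with $V$ supported in $I_2$. Expand $u$ and $V$ in Fourier series on slightly larger intervals, and multiply by fixed smooth cutoffs. The $h$-th coefficients are uniformly $O(|h|^{-3})$ and $O(|h|^{-4})$. The remainders are linear in each function, so the $L^1$ bounds can be summed term by term. This proves (b).

For (c), let $W_j=R_{jl}-\theta R_{jk}$. Since $\mathrm EW_j^2\le8$, we have $\mathrm E\psi'(W_j)\ge1-16/100$. The pair $(0,1)$ is resonant and $t_0\ge1/B$, so $\mathrm EG(\psi')\ge0.84\,L/B$.

Now keep only the coefficients $c_0,\dots,c_h$ in the definition of $R$. This changes $G(\psi')/L$ in $L^1$ by an amount tending to zero as $h\to\infty$, uniformly in $n$. For each $(k,l)$, the truncated variable $1_{\mathcal T}(j)\psi'(W_j)$ is independent of all but $O(h)$ of the others, and its second moment is at most $p$. The truncated $G(\psi')$ thus has standard deviation $O(\sqrt{hL})$. Hence $G(\psi')=\mathrm EG(\psi')+o_P(L)$. □

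### 4.4. Proof of Theorem 3.3

Since $\mathrm E|\mathcal R|\le CL$, Lemmas 4.1 and 4.2 give $\hat L=O_P(L)$. For small fixed $x>0$, w.h.p. more than $2xL$ innovations exceed $2xL$, and then $\hat L\ge xL$. We may therefore assume that $\hat L/L$ lies in a fixed compact subset of $(0,\infty)$.

Define

$$z(x)=\frac{s_nLx+\mu_n}{\hat L},\qquad u_n=(z-\bar x)K(z),\qquad v_n(y)=\psi\big(s_ny+(1-\theta)\mu_n\big).$$

These random $u_n,v_n$ have supports in fixed intervals $I_1,I_2$ and bounded $C^3$ norms, and $\int v_n=0$.

By the definition of $\bar x$ we have $\sum_a(x_a-\bar x)K(x_a)=0$. Lemma 4.1 turns this into $\sum_iu_n(\varepsilon_i/L)=o_P(1)$. By Lemma 4.3(b), which also shows that $\bar x$ is well defined w.h.p.,

$$\langle u_n\rangle=O_P(L^{-1/2}).$$

Lemmas 4.1 and 4.3(a), (b) now give

$$H(\theta)=Q(u_n,v_n)+O_P(\sqrt L)=O_P(\sqrt L). \tag{4.6}$$

In the same way, using $\int\psi'=0$,

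$$H'(\theta)=-\hat L\big(\langle zu_n\rangle G(\psi')+o_P(L)\big).$$

Here $\langle zu_n\rangle=\langle(z-\bar x)^2K(z)\rangle+o_P(1)$ is bounded away from zero. By Lemma 4.3(c), $H'(\theta)\le-cL^2$ w.h.p. Finally, Lemma 4.3(a) gives

$$\sup_{|\vartheta-\theta|\le1/L}|H''(\vartheta)|=O_P(L^3).$$

Put $\varrho=L^{-1-1/(2\nu)}$. W.h.p. $H'\le-cL^2/2$ on $[\theta-\varrho,\theta+\varrho]$. By (4.6), $H$ has exactly one zero there, at distance $O_P(L^{-3/2})$ from $\theta$. Theorem 3.1 gives $\tilde\theta-\theta=O_P(L^{-1-1/\nu})=o_P(\varrho)$. So this zero is $\hat\theta$ w.h.p. □

### 4.5. Proof of Corollary 3.4

Conditions (E) and (C1) hold with $\beta=1-d$ and some $B$. We verify (C2) for almost every $d$ in a compact interval $I\subset(0,1/2)$. If $k=0$ or $l\le k$, then $\Delta_{kl}$ is zero or bounded away from zero. For $1\le k<l$ put

$$\chi(d)=\log\frac{c_l}{dc_k}=\log\frac1d-\sum_{j=k}^{l-1}\log\frac{j+1}{j+d}.$$

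We have $\log\frac{j+1}{j+d}\ge\frac{2(1-d)}{2j+1+d}$ and $\log\frac1d\le\frac{1-d}{\sqrt d}$. Therefore

$$\chi'(d)=-\frac1d+\sum_{j=k}^{l-1}\frac1{j+d}\le-\frac1d+\frac{3+d}{2(1+d)\sqrt d}+C|\chi(d)| .$$

Since $\sqrt d\,(3+d)<2(1+d)$, we get $\chi'\le-c$ wherever $|\chi|$ is small, uniformly in $k,l$. For small $x$, the set $\{d\in I:|\chi(d)|\le x\}$ is thus an interval of length at most $Cx$. It is empty unless $l\le Ck$.

As $c_k\le Ck^{-1/2}$, the sum in (C2) has integral over $I$ at most $Cx\sum_kk^{1-\nu/2}\le Cx$. Divide by $\sqrt x$ and sum over small dyadic $x$. The result is integrable, hence finite for almost every $d$. This is (C2), with $B$ depending on $d$. □

### 4.6. Proof of Theorem 3.6

Write $w(x)=1+|x|$. Appendix A constructs densities $h_\theta$ such that the autoregression $\varepsilon_{i+1}=\theta\varepsilon_i+\eta_{i+1}$, with $\eta_i\sim h_\theta$, has the same stationary density $f\asymp w^{-\nu-1}$ for every $\theta$.

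**Proposition 4.4.** *In this family, for every symmetric measurable $g$ with $|g|\le1$ and all $\theta,\theta'\in[1/4,1/2]$,*

$$\big|\mathrm E_\theta g(\varepsilon_1,\dots,\varepsilon_n)-\mathrm E_{\theta'}g(\varepsilon_1,\dots,\varepsilon_n)\big|\le C|\theta-\theta'|\,L^{3/2}(\log n)^8 .$$

This implies the theorem. Indeed, after a common rescaling to unit variance, these errors satisfy (E), (T) and (C1) for large $B$. They satisfy (C2) because $\Delta_{kl}$ is zero or at least $3/16$. With $m=0$, $\sigma=1$ and uniform predictors, the scatterplot is obtained by attaching independent marks to the unordered errors. Take $|\theta-\theta'|=2cL^{-3/2}(\log n)^{-8}$ with $c$ small. The two laws of the scatterplot are then within total variation distance $1/2$, and the two-point argument applies.

To prove the proposition we bound $\partial_\theta\mathrm E_\theta g$. Put

$$r=\lceil\log^2n\rceil,\qquad \Lambda=\big\lfloor(n/r^3)^{1/(\nu+1)}\big\rfloor,\qquad D=r^{5/2}L^{3/2},\qquad A_z=[z,z+1),\ z\in\mathbb Z .$$

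A quantity is *negligible* if it is smaller than every power of $1/n$. Splitting of Markov chains is due to Nummelin [14]. The idea of smoothing an unordered sample with its regeneration blocks of length one comes from [2]. In our case these blocks do not reach the tails, and Section 4.6.4 supplies a substitute there.

#### 4.6.1. Regeneration in reversed time

Since $g$ is symmetric, we may run the chain backwards. Its $t$-step transition density is then

$$q^{(t)}(x,y)=\frac{f(y)\,h_{\theta^t}(x-\theta^ty)}{f(x)},\qquad q=q^{(1)}.$$

By Lemma A.1 and the inequality $w(x)\le w(x-y)w(y)$, there is a constant $\gamma>0$ such that

$$q^{(t)}\le C,\qquad |\partial_\theta q(x,y)|\le Cw(y)q(x,y),\qquad q(x,y)\ge2\gamma\ \text{ for }y\in A_0\cup A_{\lfloor x/\theta\rfloor}. \tag{4.7}$$

Write $q(x,\cdot)=\gamma1_{A_0}+(1-\gamma)\tilde q(x,\cdot)$, so that $(1-\gamma)\tilde q\ge q/2$. At each step, with probability $\gamma$, the chain starts a new *block* from a uniform point of $A_0$. Otherwise it moves by $\tilde q$. The regeneration times do not depend on $\theta$. All blocks but the first and last are called *interior*.

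A generic block $\mathbf b=(b_1,\dots,b_\ell)$ has length $\ell$ with probability $\pi_\ell=\gamma(1-\gamma)^{\ell-1}$. Blocks of length one, or *singletons*, are uniform on $A_0$. Iterating $f=\gamma1_{A_0}+(1-\gamma)f\tilde q$ gives

$$\mathrm E\sum_a\phi(b_a)=\gamma^{-1}\int\phi f . \tag{4.8}$$

The score of a block is $S=\sum_{a<\ell}\partial_\theta\log\tilde q(b_a,b_{a+1})$. It satisfies $|S|\le C\sum_aw(b_a)$, so it is integrable, uniformly in $\theta$. Neither $\pi_\ell$ nor (4.8) depends on $\theta$. By Fubini's theorem, $\mathrm E_\theta g$ is absolutely continuous, and for almost every $\theta$ and all bounded $\phi$,

$$\partial_\theta\mathrm E_\theta g=\mathrm E\Big[g\sum_{\text{blocks}}S\Big],\qquad \mathrm E[S\mid\ell]=0,\qquad \mathrm E\Big[S\sum_a\phi(b_a)\Big]=0. \tag{4.9}$$

By the Cauchy–Schwarz inequality, blocks longer than $r$ make a negligible contribution to the first and last expectations. The two boundary blocks contribute $O(r)$ to the first.

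Define $S^-=S$ if $\ell\le r$ and the block lies in $[-\Lambda,\Lambda)$, and $S^-=0$ otherwise. Put $S^+=S1\{\ell\le r\}-S^-$. From now on, sums of $S^\pm$ run over interior blocks.

#### 4.6.2. Blocks that reach a high level

By (4.8),

$$\mathrm E(S^-)^2\le Cr,\qquad \mathrm E(S^+)^2\le Cr^2\int_{|x|\ge\Lambda}w^2f\le Cr^2\Lambda^{2-\nu}\le \frac{CD^2}{n}. \tag{4.10}$$

Index the blocks by their starting times. Apart from boundary terms of order $r$ in $L^1$, $\sum S^+$ is a sum of $n$ identically distributed $r$-dependent variables with mean $\gamma\mathrm ES^+$. The variance of this sum is at most $CrD^2$. Hence

$$\mathrm E\Big[g\sum S^+\Big]=n\gamma\,\mathrm ES^+\,\mathrm Eg+O(\sqrt r\,D). \tag{4.11}$$

#### 4.6.3. Exchanging a block for singletons

Let $N_\ell$ be the number of interior blocks of length $\ell$, and $N=\sum N_\ell$. Given the lengths of the boundary blocks, the probability of $(N_\ell)$ is proportional to $N!\prod\pi_\ell^{N_\ell}/N_\ell!$.

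Replace one block of length $\ell\ge2$ by $\ell$ singletons. This preserves the sample size. The old probability, multiplied by the old $N_\ell$, equals the new probability multiplied by $\pi_\ell\omega_\ell$. Here

$$\omega_\ell=\frac{N_1(N_1-1)\cdots(N_1-\ell+1)}{\gamma^\ell\,N(N-1)\cdots(N-\ell+2)}$$

is evaluated at the new counts. Since $S=0$ on singletons, we may put $\omega_1=n\gamma$.

Let $\Omega=\{|N-n\gamma|+|N_1-n\gamma^2|\le\sqrt{nr}\}$. Its complement has negligible probability by the bounded differences inequality. This remains true if $\sqrt{nr}$ is halved, while an exchange alters each count by at most $r$. We may thus require the new counts to lie in $\Omega$. Up to a negligible error,

$$\mathrm E\Big[g\sum S^-\Big]=\mathrm E\big[1_\Omega\,\omega_\ell\,S^-(\mathbf b)\,g(\mathcal V^{\mathbf b})\big]. \tag{4.12}$$

Here $\mathbf b$ is a generic block independent of the sample, and $\mathcal V^{\mathbf b}$ is the sample with $\ell$ interior singletons replaced by the points of $\mathbf b$. On $\Omega$,

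$$\max_{\ell\le r}|\omega_\ell-n\gamma|\le Cr^{3/2}\sqrt n . \tag{4.13}$$

#### 4.6.4. A Poisson process inside the sample

Consider an interior block of length $\ell\ge2$. Given everything else, its last point has density $\tilde q(b_{\ell-1},\cdot)$. By (4.7) we may draw it, with a fixed positive probability, from $\frac12(1_{A_0}+1_{A_z})$, where $z=\lfloor b_{\ell-1}/\theta\rfloor$. In that case we call it *free of type $z$*.

On $\{\ell\ge2\}$, the point $b_{\ell-1}$ of a generic block has sub-probability density $(1-\gamma)f$, by the series that gave (4.8). So a generic block ends in a free point of type $z$ with probability at least $cw(z)^{-\nu-1}$.

In the infinite chain the blocks after the first are i.i.d. The first $\lfloor n\gamma/2\rfloor$ of them are interior, except with negligible probability. By Chernoff's bound, again except with negligible probability, the numbers $n_z$ of free points satisfy

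$$n_z\ge cnw(z)^{-\nu-1}\ge cr^3,\qquad -\Lambda\le z<\Lambda .$$

Condition on the regeneration times, on the types, and on all points other than the interior singletons and the free points with types in this range. For $z\neq0$, the numbers of these free points falling in $A_z$ are independent $\mathrm{Bin}(n_z,1/2)$ variables, and their positions are uniform. All the other unconditioned points are uniform on $A_0$.

By Lemma B.1, with negligible total error, each binomial variable can be coupled with the sum of a Poisson variable of mean $c'nw(z)^{-\nu-1}$ and an independent nonnegative remainder. Here $c'>0$ is a small constant. We also set aside a Poisson number, of mean $c'n$, of the uniform points in $A_0$. If $c'<\gamma^2/2$, at least $r$ such points are left, except with negligible probability.

Thus, outside an event of negligible probability, the sample consists of three parts:

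- a Poisson process $\Xi$ on $[-\Lambda,\Lambda)$, with deterministic intensity $\lambda\asymp nf$ satisfying $\lambda\ge cr^3$;
- a configuration $\mathcal C$ which, jointly with the regeneration times, is independent of $\Xi$;
- as many independent uniform points of $A_0$ as are needed to make $n$ points in all.

Fix the regeneration times. For a finite configuration $\xi$, let $F(\xi)$ be the conditional mean of $g$ at $\mathcal C+\xi$, completed to $n$ points in this way. We take $g=0$ if there are already more than $n$ points. Then $|F|\le1$.

Replacing $\ell$ uniform points by $\mathbf b$ amounts to adding $\mathbf b$ to $\Xi$ before the completion. On $\Omega$ we have $|\omega_\ell S^-|\le Cnr\Lambda$. So, with negligible error, $g(\mathcal V^{\mathbf b})$ in (4.12) may be replaced by

$$\mathrm E_\Xi F(\Xi+\mathbf b)=\sum_{J\subset\{1,\dots,\ell\}}\Gamma_{|J|}(b_J),\qquad\text{where }\int\Gamma_k^2\,\lambda^{\otimes k}\le k!. \tag{4.14}$$

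The kernels $\Gamma_k$ are those of (B.1). They depend on the regeneration times but not on $\mathbf b$.

#### 4.6.5. The terms of the expansion

We work on $\Omega$ and first take expectations over $\mathbf b$.

*Order zero.* By (4.9), (4.10) and (4.13),

$$\mathrm E[\omega_\ell S^-]=-\mathrm E[\omega_\ell S^+]=-n\gamma\,\mathrm ES^++O(r^{3/2}D).$$

The mean of $1_\Omega\Gamma_0$ differs negligibly from $\mathrm Eg$. This term therefore cancels the main term of (4.11), up to $O(r^{3/2}D)$.

*Order one.* Put $T=\sum_a(\Gamma_11_{[-\Lambda,\Lambda)})(b_a)$. By (4.8) and (4.14), $\mathrm E[T^2;\ell\le r]\le Cr/n$. By the last identity in (4.9), $\mathrm E[S^-T]=-\mathrm E[S^+T]$ up to a negligible error. This is where the common marginal law is used. With (4.10) and (4.13),

$$\big|\mathrm E[\omega_\ell S^-T]\big|\le C\Big(n\cdot\frac D{\sqrt n}+r^{3/2}\sqrt n\cdot\sqrt r\Big)\sqrt{\frac rn}\le C\sqrt r\,D .$$

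*Orders $k\ge2$.* Let $J=\{a_1<\dots<a_k\}$. On $\{\ell\ge a_k\}$ the vector $b_J$ has a sub-probability density

$$\rho_J(x)\le\gamma^{-1}f(x_1)\prod_{i=2}^kq^{(a_i-a_{i-1})}(x_{i-1},x_i).$$

Use $q^{(t)}\le C$, $f/\lambda\le C/n$, $\lambda\ge cr^3$ and the stationarity of $f$. Integrating over $[-\Lambda,\Lambda)^k$, we get

$$\int\frac{\rho_J^2}{\lambda^{\otimes k}}\le\frac Cn\Big(\frac C{r^3}\Big)^{k-2}\int_{-\Lambda}^{\Lambda}\frac f\lambda\le\frac{C\Lambda}{n^2}\Big(\frac C{r^3}\Big)^{k-2}.$$

There are at most $r^k/k!$ sets $J$ of size $k$. By the Cauchy–Schwarz inequality and (4.14), all these terms together contribute at most

$$Cnr\Lambda\sum_{k\ge2}\frac{r^k}{\sqrt{k!}}\cdot\frac{\sqrt\Lambda}{n}\Big(\frac C{r^3}\Big)^{(k-2)/2}\le Cr^3\Lambda^{3/2}.$$

Altogether, for almost every $\theta$,

$$|\partial_\theta\mathrm E_\theta g|\le Cr^{3/2}D+Cr^3\Lambda^{3/2}\le Cr^4L^{3/2}.$$

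This proves Proposition 4.4 and Theorem 3.6. □

## Appendix A: Autoregressions with a common marginal law

We use the classical link between self-decomposable laws and Ornstein–Uhlenbeck processes [15]. For $0\le\theta\le1/2$, let $h_\theta$ be the density whose characteristic function has logarithm

$$\Psi_\theta(t)=-\frac{(1-\theta^2)t^2}2+\int_\theta^1\int_{|y|>1}\big(\cos(tsy)-1\big)\,|y|^{-\nu-1}\,dy\,\frac{ds}s .$$

Put $f=h_0$. Then $\Psi_\theta(t)=\Psi_0(t)-\Psi_0(\theta t)$. So $f$ is stationary for the autoregression with coefficient $\theta$ and innovation density $h_\theta$, and the $t$-step transition density is $h_{\theta^t}(y-\theta^tx)$.

**Lemma A.1.** *Uniformly in $\theta\in[0,1/2]$, we have $h_\theta\asymp w^{-\nu-1}$, $|h_\theta'|+|h_\theta''|\le Ch_\theta$, and $h_\theta=a(\theta)w^{-\nu-1}+O(w^{-\nu-2})$ with $a(\theta)\asymp1$. For $\theta\in[1/4,1/2]$, also $|\partial_\theta h_\theta|\le Ch_\theta$.*

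*Proof.* Consider functions $u=aw^{-\nu-1}+O(w^{-\nu-2})$, with the norm

$$\|u\|=|a|+\sup w^{\nu+2}|u-aw^{-\nu-1}|.$$

For $|y|\le|x|/2$ we have $u(x-y)=aw(x)^{-\nu-1}+O(\|u\|w(y)w(x)^{-\nu-2})$. Split a convolution integral into the regions $|y|\le|x|/2$, $|x-y|\le|x|/2$, and the rest. The last is $O(w(x)^{-2\nu-1})$. This gives $\|u*v\|\le C\|u\|\|v\|$.

On $\{|x|>1\}$ the Lévy measure of $h_\theta$ has density $\jmath_\theta(x)=\nu^{-1}(1-\theta^\nu)|x|^{-\nu-1}$. Let $g_\theta$ be the density of the Gaussian part plus the remaining jumps. These jumps are bounded by one, and their sum has uniformly bounded exponential moments. So $g_\theta$ and its first two derivatives are $O(e^{-|x|})$, and $g_\theta$ is bounded below on compact sets. The series

$$h_\theta=e^{-\int \jmath_\theta}\sum_{k\ge0}\frac{g_\theta*\jmath_\theta^{*k}}{k!}$$

and its first two derivatives converge in the above norm, uniformly in $\theta$. The terms $k=0,1$ give $h_\theta\ge cw^{-\nu-1}$, and hence $a(\theta)\ge c$. Differentiating $\Psi_\theta$ gives

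$$-\theta\,\partial_\theta h_\theta(x)=\theta^2h_\theta''(x)+\int_{|y|>1}\big(h_\theta(x-\theta y)-h_\theta(x)\big)|y|^{-\nu-1}dy,$$

which yields the last bound. □

## Appendix B: Poisson variables and processes

**Lemma B.1.** *For $N\ge4$, the law $\mathrm{Bin}(N,1/2)$ is within total variation distance $Ce^{-0.09N}$ of the convolution of $\mathrm{Poisson}(N/100)$ with a law on the nonnegative integers.*

*Proof.* Let $a=N/100$ and

$$\sum_j\rho_jz^j=2^{-N}(1+z)^Ne^{-a(z-1)}.$$

Then $\sum\rho_j=1$, and the binomial law equals $\rho*\mathrm{Poisson}(a)$. Differentiating the generating function gives

$$(j+1)\rho_{j+1}=(N-a-j)\rho_j-a\rho_{j-1},\qquad\rho_{-1}=0.$$

If $j\le3N/4$, $\rho_j>0$ and $\rho_{j-1}\le10\rho_j$, then $\rho_{j+1}\ge0.14\rho_j$. By induction, $\rho_j>0$ for $j\le3N/4$. Moreover,

$$\sum_{j>3N/4}|\rho_j|\le3^{-3N/4}\sum_j|\rho_j|3^j\le3^{-3N/4}\,2^Ne^{4a}\le e^{-0.09N}.$$

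Discard these terms and normalize. □

Let $\Xi$ be a Poisson process with integrable intensity $\lambda$, and let $F$ be a bounded measurable function of configurations. Put $D_xF(\xi)=F(\xi+\delta_x)-F(\xi)$. The Fock space isometry [11, Theorem 1.1] states that

$$\mathrm EF(\Xi)^2=\sum_{k\ge0}\frac1{k!}\int\Gamma_k^2\,\lambda^{\otimes k},\qquad \Gamma_k(x_1,\dots,x_k)=\mathrm E\,D_{x_1}\cdots D_{x_k}F(\Xi). \tag{B.1}$$

The expansion in (4.14) follows from $F(\xi+\sum_a\delta_{b_a})=\prod_a(1+D_{b_a})F(\xi)$.
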